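# Exact tails and upper classes for the normalized empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\|\nu_n\|$ be the supremum norm of the normalized empirical process over a countable class of functions, not all of variance zero, and let $G$ be the Gaussian process with the same covariance. Suppose that the class is bounded by $1$ and has uniform entropy $O(\delta^{-p})$, $0<p<2$. For $p\ne3/2$ we prove that
$$\Pr\{\|\nu_n\|>M\}\sim\Pr\{\|G\|>M\}\qquad\text{when } M=o\big(n^{\min(1/6,\;1/p-1/2)}\big),$$
and that the entropy condition guarantees no larger zone. At $p=3/2$ we lose a factor $\log n$. We also prove a Kolmogorov–Erdős test, with no entropy condition, when the envelope is square integrable and $\sup_nE\|\nu_n\|<\infty$. For bounded classes satisfying the entropy condition, the test depends only on $G$.

*Key words and phrases:* empirical process, entropy, Cramér zone, integral test.

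## § 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent observations from a law $P$ on $(X,\mathfrak A)$, with empirical measures $P_n$, and put $\nu_n:=n^{1/2}(P_n-P)$. Throughout, $\mathfrak F$ is a countable class of measurable functions, $F:=\sup_{\mathfrak F}|f|$, and $\|\nu_n\|:=\sup_{\mathfrak F}|\nu_n(f)|$. Let $G$ be the centered Gaussian process on $L^2(P)$ with covariance $Pfg-PfPg$. Write
$$\sigma^2:=\sup_{\mathfrak F}\operatorname{Var}_Pf,\qquad \mu:=E\|G\|,\qquad \Psi(M):=\Pr\{\|G\|>M\}.$$

DEFINITION. Suppose $F\le1$. Let $N(\delta,\mathfrak F)$ be the supremum, over finitely supported laws $Q$, of the least number of $L^2(Q)$ balls of radius $\delta$ covering $\mathfrak F$. Put
$$H(\delta):=1+\log N(\delta,\mathfrak F),\qquad J:=\int_0^1H(\delta)^{1/2}\,d\delta .$$

Yukich [22] considered the condition
$$H(\delta)\le A\delta^{-p}\quad(0<\delta\le1),\qquad\text{where }0<p<2. \tag{1}$$
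He showed that it gives $\Pr\{\|\nu_n\|>M\}\le8e^{-M^2/5}$ for all $n$ and all large $M$, and hence a bounded law of the iterated logarithm. He also showed, through Bakhvalov's lower bound for quadrature, that $p>2$ cannot be allowed. Much sharper upper bounds are now known [20], [21]. We ask for the exact forms of Yukich's two conclusions. For which $M$ is the tail asymptotically equal to $\Psi(M)$? Which boundaries does $\|\nu_n\|$ cross infinitely often?

For one function, Cramér's theorem gives the zone $M=o(n^{1/6})$. The closest earlier work on the first question is that of Bentkus and Račkauskas [2], who obtained relative errors in Banach spaces under additional hypotheses, with applications to empirical processes. Finite maxima are treated in [13]. For Vapnik–Červonenkis classes, absolute errors of order $n^{-1/6}$ up to logarithms appear in [16] and [5].

Under (1), a single discretization as in [5] must balance the errors $\delta^{1-p/2}$ and $n^{-1/6}\delta^{-2p/3}$, which gives only $n^{-(2-p)/(12+2p)}$. The general couplings of [3] for exponentially large classes have logarithmic rates. For certain Hölder balls and regular densities, the optimal coupling rate $n^{1/2-1/p}$ was recently found in [23]. We show that, for every class satisfying (1) and every $P$ with $\sigma>0$, Cramér's whole zone survives when $p<3/2$. For $p>3/2$ the zone is $o(n^{1/p-1/2})$.

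On the second question, integral tests are known for real sums [11], for distribution functions [6], [1], and in Hilbert space [9]. See [14] for Brownian motion in Banach spaces. For sums in a general Banach space, the law of the iterated logarithm [15] gives the leading term of the boundary. The test proved here needs no information about the geometry of the norm.

Section 2 states the main theorem and shows its sharpness, and § 3 contains the proof. The integral test is in § 4.

## § 2. Exact tails: the main theorem

Put
$$\rho_n:=\int_0^1H(\delta)^{1/2}\min\{1,H(\delta)/n\}^{1/6}\,d\delta .$$
Then $n^{-1/6}\le\rho_n\le J$, and $\rho_n\to0$ if $J<\infty$.

THEOREM 1. *Assume that $F\le1$, $J\le J_0<\infty$ and $\sigma\ge a>0$. There is a constant $K=K(J_0,a)$ such that for all $n\ge1$ and $4\mu\le M\le1/\rho_n$,*
$$\left|\frac{\Pr\{\|\nu_n\|>M\}}{\Psi(M)}-1\right|\le KM\rho_n. \tag{2}$$

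COROLLARY 2. *Under these assumptions, if $M_n\rho_n\to0$, then the ratio in (2) tends to $1$ uniformly for $0\le M\le M_n$. Under (1) this holds when*
$$M_n=\begin{cases}o(n^{1/6}),&p<3/2,\\ o(n^{1/6}/\log n),&p=3/2,\\ o(n^{1/p-1/2}),&p>3/2.\end{cases}$$

Proof. On $[0,4\mu]$ use Pollard's central limit theorem [18]; the norm of a nonzero centered Radon Gaussian vector has a continuous distribution. Beyond $4\mu$ use (2). Under (1), split the integral defining $\rho_n$ at $n^{-1/p}$. ∎

Remark. The next two examples show that the first and third zones are best possible. For $p>3/2$ the order of the error in (2) is also best possible. We do not settle whether the logarithm is needed at $p=3/2$, and we do not claim that the error term is optimal for $p\le3/2$.

EXAMPLE 2.1. Let $\mathfrak F$ consist of one bounded function of skewness $\gamma\ne0$. By Cramér's theorem [17, Ch. VIII], the ratio at $M=c\sigma n^{1/6}$ tends to $\cosh(\gamma c^3/6)>1$ for every $c>0$.

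EXAMPLE 2.2. As in Bakhvalov's argument, the point is that $n$ observations miss most cells of a fine partition. Let $P$ be Lebesgue measure on $[0,1)$. For a dyadic interval $I$, let $\chi_I$ be the Haar function taking the values $\pm1$ on the halves of $I$. Take $a_j>0$ with $\sum a_j\le1$ such that $2^{j/2}a_j$ is decreasing and summable. Let $\mathfrak F$ consist of the finite sums
$$\sum_{j\ge0}a_j\sum_{|I|=2^{-j}}c_I\chi_I,\qquad c_I\in\{-1,0,1\}.$$
Then $\|\nu_n\|=\sum_ja_j\sum_I|\nu_n(\chi_I)|$, and likewise for $G$.

The subclass $\mathfrak F_m$ using only the levels $j\le m$ has at most $3^{2^{m+1}}$ members, and is a $3a_m$-net of $\mathfrak F$ in the supremum norm. So $J<\infty$, and the quantity $\rho_n$ for $\mathfrak F_m$ is at most
$$\rho':=Cn^{-1/6}\Big(1+\sum_{j\le m}2^{2j/3}a_j\Big).$$

Let $4\le2^m\le n$. Let $Z$ and $Z'$ be the contributions of the levels $j>m$ to $\|\nu_n\|$ and $\|G\|$. For $k\ge8$,
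$$1-(1-\cos t)/k\ge e^{-t^2/2k}.$$
Indeed, $k(1-e^{-t^2/2k})\ge t^2/2-t^4/64\ge1-\cos t$ on $[0,\pi]$, and the first expression increases with $t$. Since $E|W|=\frac2\pi\int_0^\infty(1-E\cos tW)t^{-2}dt$, it follows that $E|\nu_n(\chi_I)|\le E|G(\chi_I)|$ at every level $j\ge3$. Moreover, at level $j$,
$$\sum_I|\nu_n(\chi_I)|\le n^{1/2},\qquad \sum_IE|G(\chi_I)|=(2/\pi)^{1/2}2^{j/2}.$$
Hence
$$EZ'-EZ\ge\tau/4,\qquad\text{where }\tau:=\sum_{2^j\ge4n}2^{j/2}a_j .$$
By the bounded differences inequality and Gaussian concentration, each of the events $Z>EZ+\tau/16$ and $Z'<EZ'-\tau/16$ has probability at most $\epsilon:=\exp(-c\tau^2/a_m^2)$.

Let $5\mu\le M\le1/\rho'$ and $x:=M-EZ-\tau/16$, so that $x-\tau/8\ge M-\mu$. Apply Theorem 1 and Fact 3.1 below to $\mathfrak F_m$, whose Gaussian tail we call $\Psi_m$:
$$\Pr\{\|\nu_n\|>M\}\le e^{KM\rho'}\Psi_m(x)+\epsilon,\qquad \Psi(M)+\epsilon\ge\Psi_m(x-\tau/8)\ge e^{M\tau/48}\Psi_m(x).$$
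Thus, with $K$ independent of $m$, $n$ and $M$,
$$\Pr\{\|\nu_n\|>M\}\le e^{KM\rho'-M\tau/48}\,(\Psi(M)+\epsilon)+\epsilon. \tag{3}$$

Now let $a_j=2^{-j/p}/4$ with $3/2<p<2$. Then (1) holds and $\tau\asymp n^{1/2-1/p}$. Take $2^m$ between $\kappa n$ and $2\kappa n$, so that $\rho'=O(\kappa^{2/3-1/p}\tau)$. For a small fixed $\kappa$ we have $K\rho'\le\tau/96$, and $\epsilon$ is exponentially small in $n$. Since $\Psi(M)\ge e^{-M^2/\sigma^2}$, there is a $c>0$ such that for large $n$,
$$\frac{\Pr\{\|\nu_n\|>M\}}{\Psi(M)}\le\exp(-cMn^{1/2-1/p}),\qquad 5\mu\le M\le n^{1/p-1/2}.$$

EXAMPLE 2.3. The unit Hölder ball of smoothness $\alpha>d/2$ on $[0,1]^d$, or a dense countable subset of it, satisfies (1) with $p=d/\alpha$. The full zone $o(n^{1/6})$ therefore holds when $\alpha>2d/3$, for any $P$ with $\sigma>0$. It also holds for the classes $\{g\cdot1_C\}$ of [22] with $|g|\le1$, where $C$ ranges over a countable Vapnik–Červonenkis class.

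## § 3. Proof of Theorem 1

We apply Lindeberg's method to a smoothed maximum, as in [4] and [5], but smooth separately at each level of a chain. Nested logarithmic sums of this kind are familiar from hierarchical spin glass models, and a related device is used in prediction [12].

The letters $C,c$ denote absolute constants, and $K$ denotes constants depending only on $J_0$ and $a$. We replace $\mathfrak F$ by $\mathfrak F\cup(-\mathfrak F)\cup\{0\}$. This at most triples $H$ and affects only constants. We need one fact and four lemmas.

FACT 3.1. *On $[3\mu,\infty)$ the function $\Psi$ is absolutely continuous, $\Psi(M)\ge e^{-M^2/\sigma^2}$, and almost everywhere*
$$M/(3\sigma^2)\le-\Psi'(M)/\Psi(M)\le9M/\sigma^2 .$$

Proof. Let $q:=\Phi^{-1}(1-\Psi)$, where $\Phi$ is the standard normal distribution function. Markov's inequality gives $q(2\mu)\ge0$. On $[2\mu,\infty)$, $q$ is concave by Ehrhard's inequality [8], and $q'\ge1/\sigma$ by Gaussian isoperimetry. Comparison with single functions gives $q(M)\le M/\sigma$ and $\mu\ge(2/\pi)^{1/2}\sigma$.

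For $M\ge3\mu$ we conclude that $1/\sigma\le q'\le3/\sigma$ and $M/(3\sigma)\le q\le M/\sigma$. The normal hazard rate at $q$ lies between $q$ and $q+1/q\le3q$. Finally, $1-\Phi(x)\ge e^{-x^2}$ for $x\ge2$. ∎

DEFINITION. Let $\theta_j:=\min(1,2^j/n)$. Put $e_0:=1$, and for $j\ge1$ put $e_j:=\sup\{\delta\in(0,1]:H(\delta)>2^j\}$, with $\sup\emptyset=0$. Let
$$r_j:=\sum_{i\le j}2^{-0.7(j-i)}e_i+\sum_{i>j}2^{0.4(i-j)}e_i .$$

Successive ratios of the weights $2^{j/2}\theta_j^{1/6}$ lie in $[2^{1/2},2^{2/3}]$. Writing $e_j=\int_0^11_{\delta<e_j}\,d\delta$ and summing geometric series, we get $\sum2^{j/2}\theta_j^{1/6}e_j\le C\rho_n$. Since $0.4<1/2$ and $2/3<0.7$, the same bound holds with $r_j$ in place of $e_j$. In the same way $\sum2^{j/2}r_j\le CJ$. Thus $r_j\ge e_j$ and
$$2^{-0.7}\le\frac{r_{j+1}}{r_j}\le2^{-0.4},\qquad r_j\le K2^{-j/2},\qquad\sum_{j\ge0}2^{j/2}\theta_j^{1/6}r_j\le C\rho_n. \tag{4}$$

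LEMMA 3.2. *For every law $Q$ and every $j\ge0$, the class $\mathfrak F$ contains a $Cr_j$-net in $L^4(Q)$ with at most $\exp(C2^j)$ members.*

Proof. A finite set is $t$-shattered if there is a level function such that, for each subset, some $f$ is at least $t$ above the level on that subset and at most the level on the rest. Let $v(t)$ be the largest size of such a set. We use the following theorem of Rudelson and Vershynin [19, Theorem 1.3 and the $L_p$ version stated after it]. If $v(4t)\le v(t)/2$ for all $t>0$, then a $t$-separated set in $L^4(Q)$, with $Q$ finitely supported, has at most $\exp(Cv(ct))$ members. The law of large numbers extends this to all $Q$, after a change of $c$.

The cube $\{0,1\}^v$ contains $e^{v/8}$ points at mutual Hamming distance at least $v/4$. So $v(t)\le8H(t/5)$, while $v(t)=0$ for $t>2$. Consequently
$$v(t)\le v^*(t):=16\sum_{j:\,5r_j\ge t}2^j ,$$
and $v^*(4t)\le v^*(t)/4$ by (4).

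For each $j$, adjoin $16\cdot2^j$ new points to $X$, and extend the functions to these points in all possible ways with values in $[0,5r_j]$. The enlarged class has dimension $v+v^*$, which satisfies the hypothesis of the theorem. Apply it with $ct=5r_j$, and take a maximal separated subset of $\mathfrak F$. ∎

LEMMA 3.3. *Let $\psi$ be a contraction of $\mathbb R$ with $\psi(0)=0$, and let $\mathfrak G\subset\{\psi(f-f'):f,f'\in\mathfrak F\}$. Suppose that $2^j\le n$ and $\sup_{\mathfrak G}P|g|\le Cr_j\theta_j^{3/4}$. Then*
$$E\|\nu_n\|_{\mathfrak G}+E\|G\|_{\mathfrak G}\le C\big(2^{j/2}\theta_j^{1/4}r_j+t_j\big),\qquad t_j:=\sum_{i>j}2^{i/2}r_i .$$
*The term $t_j$ may be omitted if $|\mathfrak G|\le\exp(C2^j)$.*

Proof. Put $b_Q:=\sup_{\mathfrak G}Q|g|$. By Lemma 3.2 and the inequality $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$, the class $\mathfrak G\cup\{0\}$ contains $L^2(Q)$ nets of size $\exp(C2^i)$ and radius $C\min(r_i,b_Q^{1/3}r_i^{2/3})$. Its diameter is at most $Cb_Q^{1/3}$. By (4), $2^{i/2}r_i^{2/3}$ increases geometrically. So its Dudley integral in $L^2(Q)$ is at most
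$$C\big(b_Q^{1/3}2^{j/2}r_j^{2/3}+t_j\big),$$
without $t_j$ under the cardinality assumption. Taking $Q=P$ gives the Gaussian bound.

Let $R:=E\sup_{\mathfrak G}|n^{-1/2}\sum\varepsilon_ig(\xi_i)|$, where the $\varepsilon_i$ are random signs. Symmetrization and contraction [15] give $E\|\nu_n\|_{\mathfrak G}\le2R$ and $Eb_{P_n}\le b_P+4Rn^{-1/2}$. Take $Q=P_n$ and use Jensen's inequality. With $R_0:=2^{j/2}\theta_j^{1/4}r_j$ this gives
$$R\le CR_0(1+R/R_0)^{1/3}+Ct_j,$$
whence $R\le C(R_0+t_j)$. ∎

DEFINITION. Let $L:=\lfloor\log_2n\rfloor$, and take nets $\mathfrak N_0,\dots,\mathfrak N_L$ from Lemma 3.2 with $Q=P$. Let $\pi_Lf$ be a point of $\mathfrak N_L$ nearest to $f$. Let $\pi_{j-1}f$ be a point of $\mathfrak N_{j-1}$ nearest to $\pi_jf$, chosen as a function of $\pi_jf$. Put $\pi_{-1}f:=0$ and $\Delta_jf:=\pi_jf-\pi_{j-1}f$, so that $\|\Delta_jf\|_4\le Cr_j$. Finally, put
$$T_j:=r_j\theta_j^{-1/4},\qquad\bar\Delta_jf:=(-T_j)\vee(\Delta_jf\wedge T_j),\qquad\bar f:=\sum_{j=0}^L\bar\Delta_jf .$$

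LEMMA 3.4. *Let $\epsilon_n:=\exp(-(1+a^{-2})n^{1/3})$. For $W=\nu_n$ and for $W=G$,*
$$\Pr\{\sup_{\mathfrak F}|W(f-\bar f)|>K\rho_n\}\le\epsilon_n .$$

Proof. The $L^4$ bound gives
$$P|\Delta_jf-\bar\Delta_jf|\le Cr_j\theta_j^{3/4},\qquad\|\Delta_jf-\bar\Delta_jf\|_2\le Cr_j\theta_j^{1/4}.$$
Apply Lemma 3.3 without $t_j$ to each finite class $\{\Delta_jf-\bar\Delta_jf\}$, and with $j=L$ to $\{f-\pi_Lf\}$. By (4), $E\sup|W(f-\bar f)|\le C\rho_n$.

Let $i$ be the first index with $T_i<2$. No truncation occurs before level $i$, and none at all if there is no such index. The earlier increments telescope and $T_j$ decreases geometrically, so $|f-\bar f|\le C$. The numbers $r_j\theta_j^{1/4}$ also decrease geometrically, and
$$r_i\theta_i^{1/4}\le\min\big(2\theta_i^{1/2},\,Kn^{-1/2}\theta_i^{-1/4}\big)\le Kn^{-1/3}.$$
Together with $r_L\le Kn^{-1/2}$, this gives $\|f-\bar f\|_2\le Kn^{-1/3}$.

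For a class bounded by $b$ with variances at most $s^2$, Talagrand's inequality [21] states that
$$\Pr\{\|\nu_n\|>C(E\|\nu_n\|+sx^{1/2}+bxn^{-1/2})\}\le e^{-x},\qquad x\ge1 .$$
Gaussian concentration gives the same for $G$. Take $x=\log(1/\epsilon_n)$ and recall that $\rho_n\ge n^{-1/6}$. ∎

DEFINITION. The pairs $(j,\pi_jf)$ form a finite tree with its root at level $-1$. The vertex $v=(j,\pi_jf)$ carries the function $g_v:=\bar\Delta_jf$. Given a vector $x=(x_v)$ with $x_{\rm root}=0$, put $V_v:=x_v$ at the leaves, and for $v$ at level $j-1$ put
$$V_v:=x_v+\frac1{\lambda_j}\log\sum_{z\text{ child of }v}e^{\lambda_jV_z},\qquad\lambda_j:=\frac{n^{1/2}\theta_j^{1/3}}{r_j}.$$
Let $V:=V_{\rm root}$.

By (4), with the maximum taken over paths $(v_0,\dots,v_L)$,
$$0\le V(x)-\max\sum_jx_{v_j}\le C\sum_j2^j/\lambda_j\le C\rho_n. \tag{5}$$
Let $h(t):=(1+e^{-t})^{-1}$. Then $\frac14e^{-|t|}\le h'(t)\le e^{-|t|}$, and $|h^{(k)}|\le Ch'$ for $1\le k\le4$. Put
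$$\beta:=20/(a^2\rho_n),\qquad u:=h(\beta(V-M)),\qquad w:=h'(\beta(V-M)).$$

LEMMA 3.5. *For $Z_0:=(\nu_n(g_v))$ and $Z_\infty:=(G(g_v))$,*
$$|Eu(Z_0)-Eu(Z_\infty)|+Ew(Z_0)\le K\,Ew(Z_\infty).$$

Proof. Let $y$ be either the random vector $(n^{-1/2}(g_v(\xi_1)-Pg_v))$, or $2^{-1/2}$ times the sum of two independent copies of it. These two types of vector are centered and have the same covariance. For a fixed path, the sums $Y_j:=\sum_{i\ge j}y_{v_i}$ satisfy
$$|Y_j|\le CT_jn^{-1/2},\qquad(E|Y_j|^3)^{1/3}\le Cr_jn^{-1/2}. \tag{6}$$

Fix $x$ and $y$, and let primes denote derivatives along $x+sy$, $0\le s\le1$. Choose a path at random from the root, giving each child $z$ at level $j$ a probability proportional to $e^{\lambda_jV_z(x+sy)}$. Write $\langle\cdot\rangle_s$ for the average over this path, and put
$$D_j:=\langle Y_j\mid v_j\rangle_s-\langle Y_j\mid v_{j-1}\rangle_s .$$
The first three derivatives of $\lambda^{-1}\log\sum_ze^{\lambda V_z}$ are
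$$\langle V_z'\rangle,\qquad\langle V_z''\rangle+\lambda\langle D^2\rangle,\qquad\langle V_z'''\rangle+3\lambda\langle DV_z''\rangle+\lambda^2\langle D^3\rangle,$$
where $D=V_z'-\langle V_z'\rangle$. Induction from the leaves therefore gives
$$V'=\langle Y_0\rangle_s,\qquad V''=\sum_j\lambda_j\langle D_j^2\rangle_s,\qquad V'''=\sum_j\lambda_j^2\langle D_j^3\rangle_s+3\sum_{j<i}\lambda_j\lambda_i\langle D_jD_i^2\rangle_s .$$

The logarithmic derivative of the probability of a path is $\sum\lambda_jD_j$. By (6) its absolute value is at most $C\sum_{j\le L}\theta_j^{1/12}\le C$. Hence
$$\langle|D_j|^3\rangle_s\le8\langle|Y_j|^3\rangle_s\le Cm_j^3,\qquad m_j:=\langle|Y_j|^3\rangle_0^{1/3}.$$
Also $\beta|V'|\le Kn^{1/6}T_0n^{-1/2}\le K$, so $w(x+sy)$ and $w(x)$ are within a factor $K$ of each other. By Hölder's inequality, along the whole segment,
$$|u'''|+|w'''|\le Kw(x)\Big[\beta^3m_0^3+\beta^2m_0\sum_i\lambda_im_i^2+\beta\sum_{j\le i}\lambda_j\lambda_im_jm_i^2\Big].$$

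The path law at $s=0$ does not depend on $y$. So (6) gives $Em_j^3\le Cr_j^3n^{-3/2}$. Since $1/3<0.4$, (4) gives $\sum_{i\ge j}\lambda_ir_i^2\le C\lambda_jr_j^2$. The expectation of the bracket is therefore at most
$$\frac Cn\Big[\beta^3r_0^3n^{-1/2}+\beta^2r_0^2n^{-1/3}+\beta\sum_j2^{j/2}\theta_j^{1/6}r_j\Big]\le\frac Kn .$$
By Taylor's formula, changing the type of $y$ changes each of $Eu(x+sy)$ and $Ew(x+sy)$ by at most $Ks^3w(x)/n$.

Let $Z_k$ be $2^{-k/2}$ times the sum of $2^kn$ independent vectors of the first type. Pass from $Z_k$ to $Z_{k+1}$ by changing the type of one summand at a time, conditioning on the others. Each exchange has $s=2^{-k/2}$, and changes $Ew$ by a factor of at most $1+K2^{-3k/2}/n$ in either direction. The numbers $2^{-3k/2}/n$, summed over all exchanges and all $k$, total at most $C$.

By the finite-dimensional central limit theorem, $Z_k\to Z_\infty$ in law, and $u,w$ are bounded and continuous. Thus every intermediate value of $Ew$ is at most $KEw(Z_\infty)$. Adding up the changes in $Eu$ finishes the proof. ∎

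Proof of Theorem 1. By Lemma 3.4 and (5), each of
$$\beta\big|V(Z_0)-\|\nu_n\|\big|\le K,\qquad\beta\big|V(Z_\infty)-\|G\|\big|\le K$$
fails with probability at most $\epsilon_n$. When $|t-t'|\le K$, we have $|1_{t>0}-h(t')|\le K'h'(t')$, with $K'$ depending only on $K$. Lemma 3.5 now yields
$$|\Pr\{\|\nu_n\|>M\}-\Psi(M)|\le KEw(Z_\infty)+2\epsilon_n\le KEe^{-\beta|\|G\|-M|}+K\epsilon_n. \tag{7}$$

Let $4\mu\le M\le1/\rho_n$. Then $a\le M\le n^{1/6}$ and $\beta\ge20M/a^2$. By Fact 3.1, $\Psi(t)\le\Psi(M)e^{\beta|t-M|/2}$ for $t\ge3\mu$. Hence
$$Ee^{-\beta|\|G\|-M|}\le e^{-\beta M/4}+\frac9{a^2}\Psi(M)\int_0^\infty te^{-\beta|t-M|/2}\,dt .$$
The integral is at most $KM/\beta$. Since $\Psi(M)\ge e^{-M^2/a^2}$, we also have
$$e^{-\beta M/4}\le\Psi(M)e^{-\beta M/5},\qquad\epsilon_n\le\Psi(M)e^{-n^{1/3}}.$$
So the right side of (7) is at most $KM\rho_n\Psi(M)$. ∎

## § 4. Upper and lower classes

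We turn to the exact form of the law of the iterated logarithm. Put $\ell_n:=(\log\log(n+16))^{1/2}$. For real sums, series like the one below go back to Davis [7].

THEOREM 3. *Assume that $PF^2<\infty$, $\sigma>0$ and $\sup_nE\|\nu_n\|<\infty$. For every positive nondecreasing sequence $(\varphi_n)$, the probability that $\|\nu_n\|>\varphi_n$ infinitely often is $0$ or $1$ according as*
$$\sum_n\frac{\ell_n^2}n\Pr\{\|\nu_n\|>\varphi_n\} \tag{8}$$
*converges or diverges.*

Remark. Taking a countable norming set of functionals, we obtain a test for every nonzero, centered, square integrable vector that satisfies the central limit theorem in a separable Banach space. The theorem also covers the classes $\{g\cdot1_C\}$ of Example 2.3 with $g\in L^2(P)$ and $\sigma>0$.

COROLLARY 4. *Assume that $F\le1$, $\sigma>0$ and*
$$\int_0^\delta H(t)^{1/2}\,dt=o\big((\log\log(1/\delta))^{-1/2}\big)\qquad(\delta\to0), \tag{9}$$
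*as is the case under (1). Then Theorem 3 holds with $\Psi(\varphi_n)$ in place of $\Pr\{\|\nu_n\|>\varphi_n\}$ in (8). The exponent $1/2$ of the iterated logarithm in (9) cannot be lowered.*

Proof. Split $\rho_n$ at $\delta=n^{-1/4}$ and use $H(\delta)\le J^2\delta^{-2}$. This gives $\rho_n\ell_n\to0$. For $\varphi_n=B\ell_n$ with $B$ large, both series converge, by concentration. So in comparing them we may assume $\varphi_n\le B\ell_n$, and then Corollary 2 applies.

For sharpness let $0<\alpha<1/2$, and in Example 2.2 take $a_j=c2^{-j/2}(j+2)^{-1}\log^{-1-\alpha}(j+2)$ with $c$ small. The integral in (9) is $O((\log\log(1/\delta))^{-\alpha})$, and $\tau\asymp\ell_n^{-2\alpha}$. Define $\varphi_n$ by $\Psi(\varphi_n)=1/\log(n+16)$. Then $\varphi_n\asymp\ell_n$, and the Gaussian series diverges.

With $2^m\asymp n^{1/2}$ we have $\rho'=O(n^{-1/12})$ and $\epsilon=O(e^{-n^{1/3}})$. So (3) gives
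$$\Pr\{\|\nu_n\|>\varphi_n\}=O\big(\exp(-c\ell_n^{1-2\alpha})/\log n\big),$$
and (8) converges. ∎

For the proof of Theorem 3 we may assume that $\mathfrak F=-\mathfrak F$ and that $Pf=0$ for all $f$. Constants may now depend on $\mathfrak F$, $P$ and $(\varphi_n)$. Put
$$S_n:=n^{1/2}\nu_n,\qquad I_k:=[2^k,2^{k+1}),\qquad\eta(t):=P\min(t^2,F^3/t).$$
Then $\eta\le PF^2$ and $\int_0^\infty\eta(t)\,dt/t<\infty$. Changing $t$ by a bounded factor changes $\eta(t)$ by a bounded factor. So $\sum\eta(t_k)<\infty$ whenever $t_k$ grows geometrically.

FACT 4.1. *For a subclass $\mathfrak G$ with variances at most $s^2$, and for $t\ge Kn^{1/2}$,*
$$\Pr\{\max_{j\le n}\|S_j\|_{\mathfrak G}>t\}\le\exp\Big(-\frac{t^2}{12ns^2}\Big)+\frac{Kn\,\eta(t)}{t^2}. \tag{10}$$

Proof. Let $Z_i$ be independent centered vectors whose sum has weak variance $\Lambda$. By Einmahl and Li [10, Theorem 3.1],
$$\Pr\Big\{\max_{j\le n}\Big\|\sum_{i\le j}Z_i\Big\|\ge2E\Big\|\sum_{i\le n}Z_i\Big\|+x\Big\}\le e^{-x^2/(3\Lambda)}+Cx^{-3}\sum_{i\le n} E\|Z_i\|^3 .$$
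Apply this on finite subclasses, with $x=t/2$, to the summands truncated to $\{F\le t\}$ and recentered. Recentering moves each partial sum by at most $nPF^2/t$, and $E\|\sum Z_i\|\le E\|S_n\|+2nPF^2/t$. Finally add $nP(F>t)$. ∎

From (10) we get, for $t>0$, $0<\gamma\le1$ and a large constant $B$,
$$\Pr\{\max_{j\le n}\|S_j\|>t\}\le Kn/t^2,\qquad\sum_j\Pr\{\|S_j\|>\gamma j\}\le K\gamma^{-2}, \tag{11}$$
$$\sum_k(\log k)\Pr\{\|S_n\|>Bn^{1/2}\ell_n\text{ for some }n\in I_k\}<\infty. \tag{12}$$

Proof of Theorem 3. By the Hewitt–Savage law, the probability in question is $0$ or $1$.

*Step 1: reduction.* By (12) we may replace $\varphi_n$ by $\min(\varphi_n,B\ell_n)$. Suppose that $\varphi_N=o(\ell_N)$ along a subsequence, and fix $f$ of positive variance. For some $c>0$ and all large $m$, $\Pr\{S_m(f)>2cm^{1/2}\}\ge1/e$. Cutting the sum into $\lfloor\ell_N^2/2\rfloor$ nearly equal groups, we get for large $N$
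$$\Pr\{S_n(f)>cn^{1/2}\ell_N\}\ge(\log(N+16))^{-1/2},\qquad N^{1/2}\le n\le N .$$
So (8) diverges. Also, with probability tending to $1$, one of the independent increments $(S_{2^{k+1}}-S_{2^k})(f)$, $N^{1/2}\le2^k\le N/2$, exceeds $c2^{k/2}\ell_N$. This forces $\|\nu_n\|>\varphi_n$ at one of its endpoints, and the theorem holds in this case.

We may therefore assume that $c\ell_n\le\varphi_n\le B\ell_n$. Put $b_n:=n^{1/2}\varphi_n$ and $d_n:=n^{1/2}/\ell_n$. Call $n$ an *exceedance* if $\|S_n\|>b_n$. The series (8) is the expectation of
$$U:=\sum_nd_n^{-2}\,1\{\|S_n\|>b_n\}.$$

*Step 2: almost surely, if $\|S_n\|>b_n-d_n$ infinitely often, then $U=\infty$.* Call $I_k$ irregular if $\varphi_{2^{k+2}}^2-\varphi_{2^k}^2>1$. For every $c>0$, the sum of $\exp(-c\varphi_{2^k}^2)$ over irregular blocks is finite. By (10), almost surely only finitely many of these blocks contain an $n$ with $\|S_n\|>b_n/2$. Again by (10), for small $s>0$ the functions of variance at most $s^2$ eventually all satisfy $S_n(f)\le b_n/2$.

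So all but finitely many of the times in question are *good*: they lie in a regular block, and $S_n(f)>b_n-d_n$ for some $f$ with $Pf^2>s^2$.

At a good time put $m:=\lfloor d_n^2\rfloor\le n$. Regularity gives $b_{n+m}-b_n\le Kd_n$. Since $F\in L^2(P)$, the central limit theorem holds uniformly over the functions with $Pf^2>s^2$. Use it at time $m/2$, and Kolmogorov's inequality afterwards. For large $n$, with conditional probability bounded below,
$$(S_{n+j}-S_n)(f)>(K+1)d_n\qquad\text{for all }m/2\le j\le m .$$
This event adds at least a fixed positive amount to $U$. Apply Lévy's conditional Borel–Cantelli lemma to successive good times, each more than twice the previous one. The claim follows.

In particular, convergence of (8) implies that there are almost surely finitely many exceedances. For the converse, assume from now on that there are almost surely finitely many. Then $U<\infty$, and Step 2 gives
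$$\|S_n\|\le b_n-d_n\quad\text{eventually, almost surely.} \tag{13}$$
Let $A_k$ be the event that $I_k$ contains an exceedance. Fix an integer $r$ such that $Bn^{1/2}\ell_n\le b_m/2$ whenever $m\ge2^{r-1}n$.

*Step 3: $\sum\Pr(A_k)<\infty$.* Let $T$ be the first $n\in I_k$ with $b_n<\|S_n\|\le Bn^{1/2}\ell_n$, and $T=\infty$ if there is none. On $\{T<\infty\}$ put $S'_j:=S_{T+j}-S_T$. By (11) and (13), both of the following hold with conditional probability tending to $1$ as $k\to\infty$:
$$\max_{j\le2^{i+1}}\|S'_j\|\le b_{2^i}/2\quad(k\le i\le k+3\log_2\log k),\qquad\|S_j'\|\le b_j-d_j\quad(j\ge2^k).$$
The first condition excludes exceedances $m$ with $2^{k+r}\le m\le2^k\log^3k$. For larger $m$ we have $\|S_T\|\le d_m$. Since $b_j-d_j$ is eventually increasing, the second condition excludes these $m$ too. Thus for large $k$,
$$\Pr\{T<\infty\}\le2\Pr\{\text{the last exceedance lies in }[2^k,2^{k+r})\}.$$
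The right sides sum to at most $2r$. The remaining part of $A_k$ is covered by (12).

*Step 4: $EU<\infty$.* Let $k$ be large, and let $U_k\le K\log k$ be the part of $U$ coming from $I_k$. Put $N:=2^{k-r}$ and $d:=d_{2^k}$.

The event $\|S_N\|>BN^{1/2}\ell_N$ makes a summable contribution to $EU_k$, by (12). If $b_N<\|S_N\|\le BN^{1/2}\ell_N$, an exceedance in $I_k$ requires $\max_{n\in I_k}\|S_n-S_N\|>b_{2^k}/2$. By (11) this has conditional probability at most $K/\log k$. So this case contributes at most $K\Pr(A_{k-r})$.

Suppose that $\|S_N\|\le b_N$, and now let $T$ be the first exceedance after $N$. If $F(\xi_T)\le d$, then $\|S_T\|\le b_T+d$. An exceedance at $T+j<2^{k+1}$ then requires
$$\|S_{T+j}-S_T\|>b_{T+j}-b_T-d\ge j/(Kd)-d .$$
By the second part of (11), the conditional mean number of such $j$ is at most $Kd^2$. So this case contributes at most $K\sum_{i=k-r}^k\Pr(A_i)$.

In the remaining case $U_k$ vanishes outside the event $E_k$ that, for some $n<2^{k+1}$, both $F(\xi_n)>d$ and $\|S_n\|>b_N$. Put $q_k:=\Pr\{\max_{n<2^{k+1}}\|S_n\|>b_N/2\}$. By (10),
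$$q_k\le Kk^{-c}+K\eta(b_N)/\log k .$$
Clearly $\Pr(E_k)\le q_k$. On $E_k$ we also have, for the same $n$, either $F(\xi_n)>b_N/2$ or $\|S_{n-1}\|>b_N/2$, and $S_{n-1}$ is independent of $\xi_n$. Hence
$$\Pr(E_k)\le2^{k+1}P(F>b_N/2)+q_k\min\{1,\,2^{k+1}P(F>d)\}.$$
Using $P(F>t)\le\eta(t)/t^2$, we obtain
$$(\log k)\Pr(E_k)\le K\eta(b_{2^{k-r}})+K\eta(d_{2^k})\,k^{-c}\log^2k,$$
which is summable. Together with Step 3 this gives $EU<\infty$, so (8) converges. ∎
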